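\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}

\title{\bf A short proof of the variational Bernstein--von Mises theorem for multilayer mixed-membership networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xie and Huang justified Gaussian variational inference for mixed memberships in multilayer networks by a variational Bernstein--von Mises theorem. We give a short, self-contained proof of it. Instead of approximating the exact posterior, we compare the variational optimum directly with the limiting Gaussian. With $n$ vertices and $m$ layers, this gives a total variation error of order $\sqrt{m/n}\,(\log n)^2$, which is smaller than the square of the original bound. We obtain the central limit theorem for the variational mean for the spectral estimator that the original proof analyzes, in which negative weights are not clipped. An example shows that this limit theorem is false with clipping. The total variation bound holds in both cases.
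\end{abstract}

\section{Introduction}

When several networks are recorded on one set of vertices, a vertex may keep its community affiliations while its activity changes from one network to the next. The multilayer degree-corrected mixed-membership (ML-DCMM) model describes this by giving each layer the structure studied in \cite{JKL}, with the same memberships in all layers. Identifiability and spectral estimation for this model are treated in \cite{PA}. Inference for a single layer is developed in \cite{BFH}, and likelihood inference for a related multilayer latent space model in \cite{XH2}.

Xie and Huang \cite{XH} infer the membership of one vertex at a time. They replace the parameters of the other vertices by spectral estimates and approximate the resulting posterior by a structured Gaussian. Their main result \cite[Theorem 4.3]{XH} concerns $m\ll n/(\log n)^{6\xi}$ layers, where $\xi>1$. It states that the variational posterior is within total variation distance of order
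\begin{equation}\label{eq:oldrate}
r_n=m^{1/4}(\log n)^{3\xi/2}/n^{1/4}
\end{equation}
of the Gaussian centered at the maximum likelihood estimator with the inverse Fisher information as covariance. It also states that the variational mean is asymptotically normal with the oracle covariance.

Their proof, the only one we know of, fills Appendices D--H of \cite{XH}. It expands every stage of the spectral estimator and proves a Bernstein--von Mises (BvM) theorem for the exact posterior by integrating over four regions. It then uses the resulting estimate of the normalizing constant to bound a Kullback--Leibler (KL) divergence, and recovers the variational mean from characteristic functions. Our contributions are the following.
\begin{enumerate}[(1)]
\item We dispense with the analysis of the exact posterior. Two comparisons with test Gaussians place the variational optimum near the truth. A third comparison, with the limiting Gaussian, shows that the KL divergence $K$ between the two satisfies
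\[
K\lesssim\rho_n\sqrt K,\qquad \rho_n=\sqrt{m/n}\,(\log n)^2\le r_n^2 .
\]
This one inequality controls both the total variation distance and the variational mean.
\item We shorten the spectral analysis. We write the eigenvectors in the coordinates of the model, so that no orthogonal alignment is needed. After that we track only the form of the first-order error, which smooth maps preserve.
\item We show that the central limit theorem requires omitting the clipping step of the spectral algorithm. That step is printed in \cite[Algorithm 2]{XH} but is absent from the analysis there.
\end{enumerate}

Section \ref{sec:prelim} describes the model and the spectral estimator. Section \ref{sec:vi} describes the variational method and related work. Section \ref{sec:theory} states the results and compares their hypotheses with those of \cite{XH}, and Section \ref{sec:concl} concludes. The proof is in Appendices \ref{app:aux}--\ref{app:vi}, and the counterexample is in Appendix \ref{app:clip}.

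\medskip\noindent
\textbf{Notations:} We write $[n]=\{1,\dots,n\}$, $e_k$ for a standard basis vector, $\one$ for a vector of ones, and $\|\cdot\|$ for the Euclidean or spectral norm. Eigenvalues $\lambda_k$ and singular values $\sigma_k$ are in decreasing order. Positive constants $c,C$, and those implied by $\lesssim$ and $\asymp$, do not depend on $n$, $m$, the vertex or the layer. An event holds with high probability (w.h.p.) if it fails with probability $O(n^{-\omega})$ for every $\omega>0$. We write $X_n=\widetilde O_p(a_n)$ if for every $\omega>0$ there is a $C_\omega$ with $\mathbb P(\|X_n\|>C_\omega a_n)=O(n^{-\omega})$.

\section{Preliminaries}\label{sec:prelim}

Fix the number of communities $d\ge2$ and an interval $\mathcal I=[\underline\theta,\overline\theta]\subset(0,\infty)$. Edge weights follow an exponential family
\[
f(x;\mu)=f_0(x)\exp\{\eta(\mu)x-\Psi(\mu)\},\qquad\Psi'(\mu)=\mu\eta'(\mu),
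\]
whose mean is $\mu$ and whose variance is $1/\eta'(\mu)$.

\begin{definition}[ML-DCMM]
Each vertex $j\in[n]$ has a probability vector $z_{0j}\in\R^d$ and degree parameters $\theta_{0j}^{(t)}\in\mathcal I$, $t\in[m]$. Each layer has a symmetric $d\times d$ matrix $B^{(t)}$ with unit diagonal. Put
\[
w_j^{(t)}=\theta_{0j}^{(t)}z_{0j},\qquad y_j^{(t)}=B^{(t)}w_j^{(t)},\qquad P_{jk}^{(t)}=(w_j^{(t)})\T y_k^{(t)}.
\]
We observe symmetric matrices $A^{(t)}$ whose entries $A_{jk}^{(t)}\sim f(\cdot;P_{jk}^{(t)})$ are independent over $j\le k$ and $t$. The noise is $E^{(t)}=A^{(t)}-P^{(t)}$.
\end{definition}

The vectors $y_j^{(t)}$ are estimated by mixed-SCORE \cite{JKL}, aggregated and labeled as in \cite[Algorithms 2, 3 and 5]{XH}. We keep the leading coordinate $1$ in the eigenvector ratios, which shortens the formulas. The integer $L$ is the number of groups in Assumption \ref{as:net}.

\begin{algorithm}[Aggregated mixed-SCORE]\label{alg}
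Steps 1--3 are run on each layer $A=A^{(t)}$.
\begin{enumerate}[1.]
\item Let the diagonal matrix $\widehat\Lambda$ contain the $d$ eigenvalues of $A$ of largest modulus, in decreasing order. Let $\widehat U$, with rows $\widehat u_j\T$, contain corresponding orthonormal eigenvectors, the first signed so that most of its entries are positive. Set $\widehat r_j=\widehat u_j/\widehat u_{j1}$, with entries capped at $\pm\log n$.
\item (Sketched vertex search.) Find an optimal $k$-means clustering of the $\widehat r_j$ into $L$ clusters. Select $d$ centers $\widehat v_1,\dots,\widehat v_d$ that minimize the largest distance from a center to their convex hull.
\item Set $\widehat b_k=(\widehat v_k\T\widehat\Lambda\widehat v_k)^{-1/2}$, $\widehat Q=[\widehat b_1\widehat v_1,\dots,\widehat b_d\widehat v_d]$ and $\widetilde B=\widehat Q\T\widehat\Lambda\widehat Q$. Let $\bar z_j$ be $\widehat Q^{-1}\widehat r_j$ rescaled to have sum one. This is the \emph{unclipped} version. The \emph{clipped} version replaces negative entries by zero before rescaling.
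\item Permute the labels in each layer to minimize $\sum_j\|\bar z_j^{(t)}-\bar z_j^{(1)}\|^2$, and set $\widetilde z_j=m^{-1}\sum_t\bar z_j^{(t)}$. Relabel all layers together so that $\min\{j:\|\widetilde z_j-e_k\|<n^{-1/3}\}$ increases with $k$.
\item Set $\widetilde\theta_j^{(t)}=\widehat u_{j1}^{(t)}/(\widetilde z_j\T\widehat b^{(t)})$ and return $\widetilde y_j^{(t)}=\widetilde\theta_j^{(t)}\widetilde B^{(t)}\widetilde z_j$.
\end{enumerate}
\end{algorithm}

\section{Spectral-Assisted Gaussian Variational Inference}\label{sec:vi}

\subsection{Spectral-Assisted Likelihood}

Fix a vertex $i$, and write $z_0=z_{0i}$, $\theta_{0t}=\theta_{0i}^{(t)}$ and $w_{0t}=\theta_{0t}z_0$. A probability vector $z$ is determined by its first $d-1$ entries $z^*$ through $z=Jz^*+e_d$, where $J=[I_{d-1},-\one]\T$. The spectral-assisted log-likelihood of $z$ and $\theta\in\mathcal I^m$ is
\begin{equation}\label{eq:lik}
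\sum_{t=1}^m\ell_t(\theta_tz),\qquad\ell_t(w)=\sum_{j=1}^n\log f\big(A_{ij}^{(t)};w\T\widetilde y_j^{(t)}\big).
\end{equation}
Each $\ell_t$ is a function on the compact convex set $\mathcal W=\{w\in[0,\infty)^d:\one\T w\in\mathcal I\}$. The associated information matrices are
\[
G_t=\frac1n\sum_{j=1}^n\eta'(P_{ij}^{(t)})\,y_j^{(t)}(y_j^{(t)})\T,\qquad
\Delta_t=G_t-\frac{G_tz_0z_0\T G_t}{z_0\T G_tz_0},\qquad
V=\frac1m\sum_{t=1}^m\theta_{0t}^2J\T\Delta_tJ .
\]

\subsection{Gaussian Variational Inference}

With $\varsigma(s)=1/(1+e^{-s})$, introduce unconstrained coordinates by $z^*=\mathcal T_z(x)$ and $\theta_t=\mathcal T_\theta(\nu_t)$, where
\[
\mathcal T_z(x)_k=\{1-\varsigma(x_k)\}\prod_{l<k}\varsigma(x_l),\qquad
\mathcal T_\theta(s)=\underline\theta+(\overline\theta-\underline\theta)\varsigma(s).
\]
For any vector $\alpha=(x,\nu)\in\R^{d-1}\times\R^m$, let $\alpha_t=(x,\nu_t)\in\R^d$ be the part seen by layer $t$. The true value is $\alpha_0=(x_0,\nu_0)$. The map $\Phi:\alpha_t\mapsto\theta_tz$ is a diffeomorphism from $\R^d$ onto the interior of $\mathcal W$. It is a polynomial in logistic functions, so its derivatives of each order are bounded.

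Put $\mathcal L_t=\ell_t\circ\Phi$. Given prior densities $\pi_x$ and $\pi_\nu$, the posterior is
\[
\pi(\alpha\mid\mathbb A)\propto\pi_x(x)\prod_{t=1}^m\pi_\nu(\nu_t)\,e^{\mathcal L_t(\alpha_t)}.
\]
Let $\mathcal Q$ be the set of nondegenerate Gaussian laws of $\alpha$ under which $\nu_1,\dots,\nu_m$ are independent given $x$. This is the family \cite[(3.9)]{XH}, which is written there in terms of a Cholesky factor. The \emph{variational posterior} $q^\star$ is any minimizer of $\KL(q\,\|\,\pi(\cdot\mid\mathbb A))$ over $q\in\mathcal Q$, and $\mu^\star$ denotes the mean of $x$ under $q^\star$.

The oracle Fisher information for $\alpha$ is $mn\Gamma^*$, where the symmetric matrix $\Gamma^*$ is given by
\begin{equation}\label{eq:Gamma}
mn\,h\T\Gamma^*h=n\sum_{t=1}^mh_t\T H_th_t\quad(h\in\R^{d-1}\times\R^m),\qquad H_t=\Phi'(\alpha_{0t})\T G_t\,\Phi'(\alpha_{0t}).
\end{equation}
Writing out its blocks gives the matrix $\Gamma_{in}^*$ of \cite{XH}.

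\subsection{Comparison With Prior Work}

Variational BvM theorems go back to Wang and Blei \cite{WB}. Growing dimension is treated in \cite{KR,YXW}, and spectral-assisted likelihoods for a single network in \cite{WX}. The argument closest to ours in outline is that of Han and Yang \cite{HY} for mean-field families in fixed dimension. They first localize the variational optimum using its product structure, and then bound its KL divergence from a Gaussian. Sheng et al.\ \cite{SWGN} derive a mean-field BvM theorem from a transport estimate for strongly log-concave targets. Our posterior need not be log-concave, and its dimension may be almost as large as the number of observations per degree parameter.

Several ingredients are borrowed. Testing the objective at a narrow Gaussian is the usual route to variational contraction rates \cite{AR,ZG}. The coupling in Appendix \ref{app:vi} is the elementary Gaussian case of Talagrand's transport inequality \cite{Tal}. Estimating the gradient of a Taylor remainder, rather than the remainder itself, is an idea from log-Sobolev analyses of the Laplace approximation \cite{Deh,KGB}.

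On the spectral side, we iterate the eigenvector equation as in \cite{CTP}, and the geometry of the vertex search is due to \cite{JKL}. First-order expansions of mixed-SCORE appear in \cite{BFH,XH}. The observation that the plug-in error averages out of the score is taken from \cite{XH}. We prove what we need from these sources, and none of their results is assumed.

\section{Theoretical Properties}\label{sec:theory}

\begin{assumption}[Network]\label{as:net}
\leavevmode
\begin{enumerate}[(a)]
\item The entries of $B^{(t)}$ lie in $\mathcal I$, $\sigma_d(B^{(t)})\ge c$, and $\lambda_2(P^{(t)})\le(1-c)\lambda_1(P^{(t)})$.
\item The vertices form groups $\mathcal N_1,\dots,\mathcal N_L$, each of size at least $cn$, where $L>d$. There are probability vectors $p_1,\dots,p_L$ at mutual distance at least $c$ such that $\|z_{0j}-p_k\|\le1/\log n$ for $j\in\mathcal N_k$. The first $d$ groups are pure, meaning that $z_{0j}=p_k=e_k$ on $\mathcal N_k$, and $\min\mathcal N_1<\dots<\min\mathcal N_d$.
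\end{enumerate}
\end{assumption}

\begin{assumption}[Likelihood and noise]\label{as:lik}
The family $f$ is defined, with $\eta\in C^3$ and $\eta'>0$, on a fixed compact interval that contains the $c$-neighborhood of every mean $w\T y_j^{(t)}$, $w\in\mathcal W$. Moreover, $(\E|E_{jk}^{(t)}|^p)^{1/p}\le Cp$ for all $p\ge1$.
\end{assumption}

\begin{assumption}[Interior parameter]\label{as:int}
All entries of $z_0$ are at least $c$, and $\underline\theta+c\le\theta_{0t}\le\overline\theta-c$ for all $t$.
\end{assumption}

\begin{assumption}[Prior]\label{as:prior}
The functions $\log\pi_x$ and $\log\pi_\nu$ have bounded second derivatives. At $x_0$ and $\nu_{0t}$, respectively, their values are at least $-C$ and their gradients have norm at most $C$.
\end{assumption}

These conditions are contained in Assumptions 1--5 and the hypotheses of Theorem 4.3 of \cite{XH}, apart from three points that the proof there relies on and that we have made explicit.
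\begin{enumerate}[(i)]
\item The $\theta_{0t}$ stay away from the endpoints of $\mathcal I$, where $\nu_{0t}$ is undefined. This is used in \cite[Appendix G]{XH} for the integral over $\mathcal A_4$.
\item The function $\eta$ is regular at all means where \eqref{eq:lik} is evaluated, and these need not lie in $\mathcal I$. This is used in \cite[Lemma G.1]{XH}.
\item The vertex search is the one defined in \cite{JKL}, and each mixed group has size of order $n$. The latter is condition (1.23) in the 2017 version of \cite{JKL}. The proof of \cite[Lemma E.2]{XH} imports the outcome of the search from that setting.
\end{enumerate}
We do not need the log-concavity of the priors assumed in \cite{XH}.

The first theorem supplies the center of the limiting Gaussian. It corresponds to \cite[Theorem 4.1]{XH}.

\begin{theorem}\label{thm:mle}
Suppose that Assumptions \ref{as:net}--\ref{as:int} hold and $\rho_n=\sqrt{m/n}\,(\log n)^2\to0$. Let $(\widehat z,\widehat\theta)$ maximize \eqref{eq:lik}.
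\begin{enumerate}[(a)]
\item For either version of Algorithm \ref{alg}, w.h.p.\ $(\widehat z,\widehat\theta)$ is an interior point and solves the likelihood equations. For any sequence $\delta_n\to0$, w.h.p.\ no other solution has all its coordinates within $\delta_n$ of the truth.
\item For the unclipped version, $\sqrt{mn}\,V^{1/2}(\widehat z^*-z_0^*)\to\mathrm N(0,I_{d-1})$ in distribution.
\end{enumerate}
\end{theorem}

Let $\widehat\alpha=(\widehat x,\widehat\nu)$ be this maximizer in the unconstrained coordinates, and put
\[
\gamma=\mathrm N\big(\widehat\alpha,(mn\Gamma^*)^{-1}\big).
\]

\begin{theorem}[Variational BvM theorem]\label{thm:main}
Suppose that Assumptions \ref{as:net}--\ref{as:prior} hold and $\rho_n\to0$.
\begin{enumerate}[(a)]
\item For either version of Algorithm \ref{alg},
\[
\KL(q^\star\|\gamma)=\widetilde O_p(\rho_n^2),\qquad
d_{\mathrm{TV}}(q^\star,\gamma)=\widetilde O_p(\rho_n),\qquad
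\sqrt{mn}\,\|\mu^\star-\widehat x\|=\widetilde O_p(\rho_n).
\]
\item For the unclipped version, $\sqrt{mn}\,V^{1/2}\{\mathcal T_z(\mu^\star)-z_0^*\}\to\mathrm N(0,I_{d-1})$ in distribution.
\end{enumerate}
\end{theorem}

\begin{remark}[Relation to the original statement]
If $m\ll n/(\log n)^{6\xi}$ with $\xi>1$, then $\rho_n\le r_n^2\to0$. Theorem \ref{thm:main} therefore covers the whole range of \cite[Theorem 4.3]{XH} and improves the rate \eqref{eq:oldrate}. By Theorem \ref{thm:mle}(a), our center is the consistent root used there. We have corrected three misprints. The exponent of $V$ is $1/2$, as in \cite[Theorem 4.1]{XH}. The covariance of $q^\star$ includes the factor $1/(mn)$ of \cite[(3.9)]{XH}. The formula for $\Delta_t$ is the one in the proof of \cite[Lemma F.3]{XH}.
\end{remark}

\begin{remark}[Clipping]
The proof of \cite[Lemma E.3]{XH} starts from the unclipped formula for $\bar z_j$, so part (b) concerns the estimator analyzed there. The distinction matters because clipping biases every pure vertex by order $n^{-1/2}$, and these biases need not cancel in the score.
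\end{remark}

\begin{proposition}\label{prop:clip}
There is a model with $m=1$ and $d=2$, satisfying Assumptions \ref{as:net}--\ref{as:prior} with log-concave priors, in which the statistic of Theorem \ref{thm:main}(b) for the clipped version converges to a normal law with nonzero mean.
\end{proposition}

\section{Conclusion}\label{sec:concl}

The variational argument uses two features of the problem: each layer involves only $d$ parameters, and the limiting Gaussian belongs to the variational family. All Taylor expansions therefore take place in fixed dimension, and the factor $\sqrt m$ in the rate comes from one application of the Cauchy--Schwarz inequality. The BvM theorem for the exact posterior \cite[Theorem 4.2]{XH} is neither used nor reproved. For practice, Proposition \ref{prop:clip} suggests leaving the preliminary memberships unclipped when they are plugged into the likelihood.

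\appendix
\begin{center}\Large\bf Supplementary Material\end{center}

\section{Additional Notations and Auxiliary Results}\label{app:aux}

Put $\eps=(\log n)/\sqrt n$, so that $n\eps^2=(\log n)^2$ and $\rho_n=\sqrt{mn}\,\eps^2$. We take $n$ large, and in particular $m\le n$. For random quantities, $O(\cdot)$ and $\lesssim$ are meant in the sense of $\widetilde O_p$. By a union bound, such estimates hold simultaneously over polynomially many indices. Each argument takes place on an event of probability $1-O(n^{-\omega})$ on which the earlier estimates hold. Here $\omega$ is arbitrary, and constants may depend on it.

We use two forms of Bernstein's inequality. If $X_k$ are independent and centered with $(\E|X_k|^p)^{1/p}\le Cp$ for all $p\ge1$, and $a$ is a fixed vector, then $\mathbb P(|\sum_ka_kX_k|>s\|a\|)\le2e^{-cs}$ for $s\ge1$ \cite[Theorem 2.8.2]{Ver}. Hence
\begin{equation}\label{eq:bern}
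\textstyle\sum_ka_kX_k=O(\|a\|\log n).
\end{equation}
If $X_k$ are independent centered symmetric $n\times n$ matrices with $\E X_k^p\preceq\frac12p!\,R^{p-2}Y_k^2$ for all integers $p\ge2$, and $v=\|\sum_kY_k^2\|$, then $\mathbb P\{\lambda_1(\sum_kX_k)\ge s\}\le n\exp\{-s^2/(2v+2Rs)\}$ \cite[Theorem 6.2]{Tro}.

\begin{lemma}[Noise]\label{lem:noise}
For all $l\in[n]$ and $s,t\in[m]$, we have $\|E^{(t)}\|\lesssim\sqrt{n\log n}$ and $\sum_j|E_{lj}^{(t)}|\lesssim n$. For bounded deterministic coefficients,
\begin{equation}\label{eq:sums}
\sum_jc_jE_{lj}^{(t)}=O(n\eps),\qquad
\sum_{j,k}c_{jk}E_{jk}^{(t)}=O(n^2\eps^2),\qquad
\sum_{j,k}c_{jk}E_{lj}^{(t)}E_{jk}^{(s)}=O(n^2\eps^2).
\end{equation}
\end{lemma}

\begin{proof}
Write $\pm E^{(t)}$ as a sum over the edges $j\le k$. The matrix inequality applies with $R=C$ and with $Y_{jk}$ equal to $C$ in positions $(j,k),(k,j)$ and zero elsewhere. Then $v=C^2n$, which gives the norm bound. Applying \eqref{eq:bern} to $|E_{lj}^{(t)}|-\E|E_{lj}^{(t)}|$ gives the absolute row sums, and applying it to the entries gives the first two bounds in \eqref{eq:sums}.

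In the last sum, at most $2n$ terms have $j=l$ or $k=l$, and each is $O((\log n)^2)$. The others add up to $\sum_{j\ne l}a_jE_{lj}^{(t)}$, where $a_j=\sum_{k\ne l}c_{jk}E_{jk}^{(s)}=O(n\eps)$. The $a_j$ involve no edge at $l$. Conditionally on them, \eqref{eq:bern} gives $O(n^{3/2}\eps\log n)=O(n^2\eps^2)$.
\end{proof}

Let $(\widehat a_j)_{j\in[n]}$ be random vectors of fixed dimension, and let $(a_j)$ be bounded and deterministic. We write $\widehat a_j\simeq a_j$ if
\begin{equation}\label{eq:lin}
\widehat a_j=a_j+\frac1n\sum_{s=1}^m\sum_{k=1}^nc_{jk}^{(s)}E_{jk}^{(s)}+O(\eps^2)
\end{equation}
for some deterministic coefficients with $\sum_s\max_{j,k}\|c_{jk}^{(s)}\|\le C$.

\begin{lemma}[Rules for $\simeq$]\label{lem:rules}
If $\widehat a_j\simeq a_j$, then $\widehat a_j-a_j=O(\eps)$, and for every deterministic $\mathcal N\subset[n]$ and every $t$,
\begin{equation}\label{eq:avg}
\sum_{j\in\mathcal N}(\widehat a_j-a_j)=O(n\eps^2),\qquad\sum_{j=1}^nE_{ij}^{(t)}(\widehat a_j-a_j)=O(n\eps^2).
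\end{equation}
The relation is preserved by stacking a fixed number of vectors and by averaging over layers. Moreover, $\psi_j(\widehat a_j)\simeq\psi_j(a_j)$ for deterministic maps $\psi_j$ that are uniformly bounded in $C^2$ on balls of fixed radius around the $a_j$.
\end{lemma}

\begin{proof}
The three estimates follow by inserting \eqref{eq:lin} and using, for each $s$, the three bounds of \eqref{eq:sums} in turn. In the last estimate the remainders contribute $O(\eps^2)\sum_j|E_{ij}^{(t)}|=O(n\eps^2)$. Stacking and averaging preserve the bound on the coefficients. Finally, $\psi_j(\widehat a_j)=\psi_j(a_j)+\psi_j'(a_j)(\widehat a_j-a_j)+O(\eps^2)$.
\end{proof}

\section{First-Order Expansions of Mixed-SCORE}\label{app:spec}

We drop the layer index. Let $W$ have rows $w_j\T$, so that $P=WBW\T$. Because of the pure groups, all $d$ singular values of $W$ are of order $\sqrt n$. The $d$ nonzero eigenvalues of $P$ thus have modulus of order $n$, and Weyl's inequality gives $\|\widehat\Lambda^{-1}\|\lesssim1/n$. Define
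\[
M=BW\T\widehat U\widehat\Lambda^{-1},\qquad g=\sqrt n\,Me_1 .
\]

\begin{lemma}\label{lem:eig}
The singular values of $M$ are of order $n^{-1/2}$. The rows $\check w_j\T$ of $\check W=\widehat UM^{-1}$ satisfy $\check w_j\simeq w_j$. Moreover, $M\widehat\Lambda M\T=B+O(\eps^2)$, and $g=g_0+O(\eps)$ for a deterministic $g_0$ with positive entries of order one.
\end{lemma}

\begin{proof}
The equation $A\widehat U=\widehat U\widehat\Lambda$ reads $\widehat U=WM+E\widehat U\widehat\Lambda^{-1}$. The last term is $O(\eps)$, so the singular values of $WM$ are $1+O(\eps)$. This proves the first claim.

Put $\Omega=M\widehat\Lambda^{-1}M^{-1}=O(1/n)$. The equation becomes $\check W=W+E\check W\Omega$, and iterating it gives
\[
\check W=W+EW\Omega+E^2W\Omega^2+E^3\check W\Omega^3 .
\]
By \eqref{eq:sums}, the rows of the second term are $O(\eps)$ and those of the third are $O(\eps^2)$. The fourth has norm $O((n\log n)^{3/2}n^{1/2}n^{-3})=O(\eps^2)$. The definition of $M$ now gives $\Omega^{-1}=BW\T\check W=BW\T W+O(n\eps)$. Hence $\Omega=\Omega_0+O(\eps/n)$, where $\Omega_0=(BW\T W)^{-1}=O(1/n)$ is deterministic. Thus, row by row,
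\begin{equation}\label{eq:Wexp}
\check W=W+EW\Omega_0+O(\eps^2),
\end{equation}
which shows that $\check w_j\simeq w_j$.

Since $\widehat U\T\widehat U=I$, we have $MM\T=(\check W\T\check W)^{-1}$, and so
\[
M\widehat\Lambda M\T=\Omega^{-1}MM\T=B(W\T\check W)(\check W\T\check W)^{-1}.
\]
By Lemma \ref{lem:rules}, both matrices in parentheses equal $W\T W+O(n\eps^2)$. The product is therefore $B+O(\eps^2)$.

The entries of $P$ are positive and of order one. Its leading unit eigenvector $u$ is positive by Perron's theorem, and $\lambda_1u=Pu$ shows that the entries of $u$ are comparable, hence of order $n^{-1/2}$. Write $\sqrt n\,u=Wg_0$. Reading this at the pure vertices shows that the entries of $g_0$ are positive and of order one. The Davis--Kahan theorem gives $\|\widehat Ue_1-u\|\le2^{3/2}\|E\|/\{\lambda_1(P)-\lambda_2(P)\}\lesssim\eps$ for one choice of sign \cite[Corollary 1]{YWS}. For that sign,
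\[
W(g-g_0)=\sqrt n\,(\widehat Ue_1-u)-(\check W-W)g=O(\sqrt n\,\eps),
\]
so $g=g_0+O(\eps)$. Then $\sqrt n\,\widehat u_{j1}=g\T\check w_j\ge c$ for all $j$, so this is the sign chosen in Step 1.
\end{proof}

\begin{lemma}\label{lem:plug}
For both versions of Algorithm \ref{alg}, $\widetilde y_j^{(t)}=y_j^{(t)}+O(\eps)$. For the unclipped version, $\widetilde y_j^{(t)}\simeq y_j^{(t)}$.
\end{lemma}

\begin{proof}
Let $T=\sqrt n\,M\T$, which is bounded and has a bounded inverse, and let $\phi(w)=Tw/(g\T w)$. Then $\widehat u_j/\widehat u_{j1}=\phi(\check w_j)$ is bounded, so the cap in Step 1 is inactive. The map $\phi$ is scale invariant and has bounded first and second derivatives near the probability simplex. Its restriction to the simplex has the Lipschitz inverse $r\mapsto T^{-1}r/(\one\T T^{-1}r)$. So the points $\phi(p_k)$ are at mutual distance at least $c$, and $\|\widehat r_j-\phi(p_k)\|\le\delta:=C/\log n$ for $j\in\mathcal N_k$.

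\emph{Step 2.} The optimal $k$-means cost is at most $n\delta^2$. Since each group has at least $cn$ points, there is a center within $O(\delta)$ of each $\phi(p_k)$. This accounts for all $L$ centers. Hence the clusters are the groups, and the centers are the group means.

For a probability vector $z$, the point $\phi(z)$ is the convex combination of the $\phi(e_k)$ with weights $g_kz_k/(g\T z)$. Every center is therefore within $O(\delta)$ of the convex hull of the $d$ pure centers. The $k$th weight is the value at $\phi(z)$ of the bounded linear form $r\mapsto g_ke_k\T T^{-1}r$. This form is $1+O(\delta)$ at the $k$th pure center and at most $1-c$ at every other center. A selection that omits a pure center thus leaves it at distance at least $c$ from the hull. So the pure centers are selected, and we number them so that $\widehat v_k$ is the mean over $\mathcal N_k$.

\emph{Step 3.} For $j\in\mathcal N_k$ with $k\le d$,
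\[
\widehat r_j=\phi(\check w_j/\theta_{0j})=\phi(e_k)+\phi'(e_k)(\check w_j/\theta_{0j}-e_k)+O(\eps^2).
\]
The matrix $\phi'(e_k)$ is random, but it is bounded and does not depend on $j$. Averaging with \eqref{eq:avg} gives $\widehat v_k=T\{e_k+O(\eps^2)\}/g_k$. Since $T\T\widehat\Lambda T=n\{B+O(\eps^2)\}$ and $B_{kk}=1$, we obtain $\sqrt n\,\widehat b=g+O(\eps^2)$ and $\widehat Q=M\T\{I+O(\eps^2)\}$. Therefore
\[
\widetilde B=B+O(\eps^2),\qquad\widehat Q^{-1}\widehat u_j=\check w_j+O(\eps^2).
\]
The last vector is a positive multiple of $\widehat Q^{-1}\widehat r_j$. Without clipping, Lemma \ref{lem:rules} gives $\bar z_j\simeq z_{0j}$. With clipping we still have $\bar z_j=z_{0j}+O(\eps)$, because the positive part is Lipschitz and fixes $w_j$.

\emph{Step 4.} Two different labelings of $(z_{0j})_{j\in[n]}$ are at total squared distance at least $cn$, whereas the total squared estimation error is $O(n\eps^2)$. The layers are therefore matched correctly. Also $\{j:\|\widetilde z_j-e_k\|<n^{-1/3}\}=\mathcal N_k$, so the final labels are the ones we chose. Thus $\widetilde z_j=z_{0j}+O(\eps)$, and $\widetilde z_j\simeq z_{0j}$ without clipping.

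\emph{Step 5.} In both versions $\check w_j-\theta_{0j}\widetilde z_j=O(\eps)$, and so
\begin{equation}\label{eq:theta}
\widetilde\theta_j=\frac{g\T\check w_j}{g\T\widetilde z_j}+O(\eps^2)
=\theta_{0j}+\frac{g_0\T(\check w_j-\theta_{0j}\widetilde z_j)}{g_0\T z_{0j}}+O(\eps^2).
\end{equation}
Hence $\widetilde\theta_j=\theta_{0j}+O(\eps)$, and $\widetilde\theta_j\simeq\theta_{0j}$ without clipping. Both claims now follow from $\widetilde y_j=\widetilde\theta_jB\widetilde z_j+O(\eps^2)$.
\end{proof}

\section{Proof of Theorem \ref{thm:mle}}\label{app:mle}

We first record some elementary facts. Since $\sum_jy_jy_j\T=BW\T WB$, the eigenvalues of $G_t$ are of order one. So are those of $V$, because $h\T J\T\Delta_tJh=\min_s(Jh+sz_0)\T G_t(Jh+sz_0)$ and $\det[J,z_0]=1$. By Assumption \ref{as:int}, the $w_{0t}$ lie in a fixed compact subset of the interior of $\mathcal W$. Hence $\Phi^{-1}$ is uniformly Lipschitz on balls of fixed radius around them, and the eigenvalues of $H_t$ are of order one. Finally, $w=\theta z$ has the Lipschitz inverse $(\theta,z)=(\one\T w,w/\one\T w)$ on $\mathcal W$, so
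\begin{equation}\label{eq:bilip}
\|\theta_tz-w_{0t}\|\asymp\|z-z_0\|+|\theta_t-\theta_{0t}|.
\end{equation}

\begin{lemma}[One layer]\label{lem:layer}
Let $D_t(w)=\ell_t(w_{0t})-\ell_t(w)$. For both versions, uniformly over $t\in[m]$, $w\in\mathcal W$ and $\beta\in\R^d$,
\begin{gather}
cn\|w-w_{0t}\|^2-Cn\eps^2\le D_t(w)\le Cn\|w-w_{0t}\|^2+Cn\eps^2,\label{eq:quad}\\
\|\nabla\ell_t(w)\|+\|\nabla^2\ell_t(w)+nG_t\|\lesssim n(\eps+\|w-w_{0t}\|),\label{eq:hess}\\
\|\nabla^2\mathcal L_t(\beta)+nH_t\|\lesssim n(\eps+\|\beta-\alpha_{0t}\|).\label{eq:hessL}
\end{gather}
For the unclipped version,
\begin{equation}\label{eq:score}
\nabla\ell_t(w_{0t})=\sum_{j=1}^n\eta'(P_{ij}^{(t)})E_{ij}^{(t)}y_j^{(t)}+O(n\eps^2).
\end{equation}
\end{lemma}

\begin{proof}
We have $\nabla\ell_t(w)=\sum_j\eta'(w\T\widetilde y_j)(A_{ij}-w\T\widetilde y_j)\widetilde y_j$. The $j$th summand and its derivative in $w$ are Lipschitz in $(w,\widetilde y_j)$, for $\widetilde y_j$ near $y_j$, with constant $C(1+|E_{ij}|)$. These constants sum to $O(n)$. By Lemma \ref{lem:plug}, replacing every $\widetilde y_j$ by $y_j$ changes the gradient and the Hessian by $O(n\eps)$.

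After this replacement, the noise part of the gradient is $\sum_jE_{ij}\eta'(w\T y_j)y_j$. By \eqref{eq:sums} it is $O(n\eps)$ on an $\eps$-net of $\mathcal W$ of polynomial size. It is $O(n)$-Lipschitz, so it is $O(n\eps)$ on all of $\mathcal W$. Thus
\[
\nabla\ell_t(w)=-\Big\{\sum_j\eta'(w\T y_j)y_jy_j\T\Big\}(w-w_{0t})+O(n\eps).
\]
The matrix in braces has eigenvalues of order $n$. This gives the gradient bound in \eqref{eq:hess}. Integrating from $w_{0t}$ to $w$, and absorbing the term $O(n\eps\|w-w_{0t}\|)$ by the arithmetic--geometric mean inequality, gives \eqref{eq:quad}.

After the same replacement, the Hessian at $w_{0t}$ is $-nG_t+\sum_jE_{ij}\eta''(P_{ij})y_jy_j\T=-nG_t+O(n\eps)$. The Hessian is $O(n)$-Lipschitz, so \eqref{eq:hess} follows. Then \eqref{eq:hessL} follows from the chain rule
\[
\nabla^2\mathcal L_t=(\Phi')\T(\nabla^2\ell_t)\Phi'+\sum_k(\partial_k\ell_t)\nabla^2\Phi_k
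\]
and the boundedness of $\Phi'$ and $\Phi''$.

For \eqref{eq:score}, put $\psi(y)=\eta'(w_{0t}\T y)y$ and $\psi_j(y)=(P_{ij}-w_{0t}\T y)\psi(y)$. Then $\nabla\ell_t(w_{0t})=\sum_jE_{ij}\psi(\widetilde y_j)+\sum_j\psi_j(\widetilde y_j)$. Lemmas \ref{lem:rules} and \ref{lem:plug} give $\psi(\widetilde y_j)\simeq\psi(y_j)$ and $\psi_j(\widetilde y_j)\simeq0$. Now apply \eqref{eq:avg}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mle}]
(a) Put $\widehat w_t=\widehat\theta_t\widehat z$. Comparison with the truth gives $\sum_tD_t(\widehat w_t)\le0$, so $\|\widehat z-z_0\|\lesssim\eps$ by \eqref{eq:quad} and \eqref{eq:bilip}. Replacing only $\widehat\theta_t$ by $\theta_{0t}$ gives $D_t(\widehat w_t)\le D_t(\theta_{0t}\widehat z)\lesssim n\eps^2$. Hence the maximizer is interior, and for every $t$,
\begin{equation}\label{eq:mleloc}
\|\widehat w_t-w_{0t}\|\lesssim\eps,\qquad\|\widehat\alpha_t-\alpha_{0t}\|\lesssim\eps .
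\end{equation}
By \eqref{eq:hessL}, the function $\alpha\mapsto\sum_t\mathcal L_t(\alpha_t)$ is strictly concave on the convex set where $\max_t\|\alpha_t-\alpha_{0t}\|\le C(\delta_n+\eps)$. So it has no other stationary point there.

(b) Let $s_t=\nabla\ell_t(\widehat w_t)$. By \eqref{eq:hess} and \eqref{eq:mleloc}, $s_t=O(n\eps)$ and
\begin{equation}\label{eq:st}
s_t=\nabla\ell_t(w_{0t})-nG_t\{\theta_{0t}J(\widehat z^*-z_0^*)+(\widehat\theta_t-\theta_{0t})z_0\}+O(n\eps^2).
\end{equation}
The likelihood equations are $\widehat z\T s_t=0$ and $\sum_t\widehat\theta_tJ\T s_t=0$. Let $\Pi_t=I-G_tz_0z_0\T/(z_0\T G_tz_0)$. The first equation gives $z_0\T s_t=O(n\eps^2)$, hence $\Pi_ts_t=s_t+O(n\eps^2)$. The second then gives $\sum_t\theta_{0t}J\T\Pi_ts_t=O(mn\eps^2)$. Insert \eqref{eq:st} and use $\Pi_tG_t=\Delta_t$ and $\Delta_tz_0=0$. For both versions, the result is
\begin{equation}\label{eq:mleexp}
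\sqrt{mn}\,V(\widehat z^*-z_0^*)=\frac1{\sqrt{mn}}\sum_{t=1}^m\theta_{0t}J\T\Pi_t\nabla\ell_t(w_{0t})+O(\rho_n).
\end{equation}
Without clipping, \eqref{eq:score} turns the right side, up to $O(\rho_n)$, into a normalized sum of $mn$ independent centered vectors with bounded third moments. Its covariance is $V$, since $\Pi_tG_t\Pi_t\T=\Delta_t$. Lyapunov's central limit theorem completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:vi}

In this section we fix data for which \eqref{eq:quad}, \eqref{eq:hessL} and \eqref{eq:mleloc} hold, and expectations are over the parameter. We localize $q^\star$ by the same two comparisons that localized the maximizer.

\begin{lemma}[Localization]\label{lem:loc}
For $q=q^\star$ and for $q=\gamma$, we have $\max_t\E_q\|\alpha_t-\alpha_{0t}\|^4\lesssim\eps^4$.
\end{lemma}

\begin{proof}
By \eqref{eq:Gamma}, the precision form of $\gamma$ is at least $cn\|h_t\|^2$. So $\alpha_t$ has covariance at most $CI/n$ under $\gamma$. Its mean is controlled by \eqref{eq:mleloc}, which proves the claim for $\gamma$.

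Write $q\in\mathcal Q$ as $q_x(x)\prod_tq_t(\nu_t\mid x)$. By the chain rule for the KL divergence, the variational objective equals a constant plus
\[
F(q)=\KL(q_x\|\pi_x)+\sum_{t=1}^mF_t(q),\qquad
F_t(q)=\E_q\big[\KL\big(q_t(\cdot\mid x)\,\|\,\pi_\nu\big)+D_t(\theta_tz)\big].
\]
Divergences are nonnegative, so \eqref{eq:quad} gives
\begin{equation}\label{eq:Flow}
F_t(q)\ge cn\,\E_q\|\theta_tz-w_{0t}\|^2-Cn\eps^2 .
\end{equation}
Let $q_x^0=\mathrm N(x_0,I/n)$ and $q_t^0=\mathrm N(\nu_{0t},1/n)$. Their entropies are $O(\log n)$ in absolute value. By Assumption \ref{as:prior} and Taylor's theorem, their divergences from $\pi_x$ and $\pi_\nu$ are therefore at most $C\log n\le Cn\eps^2$. With \eqref{eq:quad} and \eqref{eq:bilip}, this gives
\begin{equation}\label{eq:Fup}
F_t(q)\le Cn\big(\E_q\|z-z_0\|^2+\eps^2\big)\qquad\text{whenever }q_t=q_t^0 .
\end{equation}

First compare $q^\star$ with $q_x^0\prod_tq_t^0$. By \eqref{eq:Fup}, $F(q^\star)\le Cmn\eps^2$. Summing \eqref{eq:Flow} over $t$ and using \eqref{eq:bilip}, we get $\E_{q^\star}\|z-z_0\|^2\lesssim\eps^2$.

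Next replace only the factor $q_t^\star$ by $q_t^0$. The new law lies in $\mathcal Q$, and only the term $F_t$ changes. Optimality and \eqref{eq:Fup} give $F_t(q^\star)\le Cn\eps^2$. By \eqref{eq:Flow}, $\E_{q^\star}\|\Phi(\alpha_t)-w_{0t}\|^2\lesssim\eps^2$.

By Markov's inequality and the local Lipschitz property of $\Phi^{-1}$, the event $\|\alpha_t-\alpha_{0t}\|\le C\eps$ has $q^\star$-probability at least $3/4$. A normal law that gives mass $3/4$ to an interval has its mean in the interval, and its standard deviation is at most the length of the interval. Applying this to each coordinate of $\alpha_t$ proves the claim for $q^\star$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $K=\KL(q^\star\|\gamma)$. It is finite because both laws are nondegenerate Gaussians.

\emph{Optimality.} Define
\[
R_t(\alpha_t)=\mathcal L_t(\alpha_t)-\nabla\mathcal L_t(\widehat\alpha_t)\T(\alpha_t-\widehat\alpha_t)
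+\frac n2(\alpha_t-\widehat\alpha_t)\T H_t(\alpha_t-\widehat\alpha_t)+\frac1m\log\pi_x(x)+\log\pi_\nu(\nu_t).
\]
The linear terms sum to zero over $t$ by the likelihood equations. Hence $\pi(\alpha\mid\mathbb A)\propto\gamma(\alpha)\exp\{\sum_tR_t(\alpha_t)\}$, and the variational objective equals $\KL(q\|\gamma)-\sum_t\E_qR_t$ plus a constant. The form \eqref{eq:Gamma} contains no product of two different $\nu$-coordinates, so $\gamma\in\mathcal Q$. Comparing $q^\star$ with $\gamma$ gives
\begin{equation}\label{eq:opt}
K\le\sum_{t=1}^m(\E_{q^\star}R_t-\E_\gamma R_t).
\end{equation}
The prior terms of $R_t$ have gradient at most $C(1+\|\beta-\alpha_{0t}\|)$ at $\beta$. Integrating \eqref{eq:hessL} from $\widehat\alpha_t$ to $\beta$, and using \eqref{eq:mleloc} and $n\eps^2\ge1$, we find
\begin{equation}\label{eq:gradR}
\|\nabla R_t(\beta)\|\lesssim n(\eps+\|\beta-\alpha_{0t}\|)^2\qquad\text{for all }\beta\in\R^d .
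\end{equation}

\emph{Coupling.} Choose affine coordinates in which $\gamma=\mathrm N(0,I)$ and $q^\star=\mathrm N(a,\operatorname{diag}(s_k^2))$ with $s_k>0$. In these coordinates, couple a standard normal vector $Z$ with $a+\operatorname{diag}(s_k)Z$. Since $\log s\le s-1$, their mean squared distance is
\[
\|a\|^2+\sum_k(s_k-1)^2\le\|a\|^2+\sum_k(s_k^2-1-2\log s_k)=2K .
\]
In the original coordinates, this is a pair $\zeta\sim q^\star$, $\zeta'\sim\gamma$ with $mn\,\E(\zeta-\zeta')\T\Gamma^*(\zeta-\zeta')\le2K$. By \eqref{eq:Gamma},
\begin{equation}\label{eq:couple}
n\sum_{t=1}^m\E\|\zeta_t-\zeta_t'\|^2\lesssim K .
\end{equation}

\emph{Conclusion.} Apply \eqref{eq:gradR} on the segment from $\zeta_t'$ to $\zeta_t$. By \eqref{eq:opt}, Lemma \ref{lem:loc}, \eqref{eq:couple} and the Cauchy--Schwarz inequality,
\begin{align*}
K&\lesssim n\sum_{t=1}^m\E\Big[\big(\eps+\|\zeta_t-\alpha_{0t}\|+\|\zeta_t'-\alpha_{0t}\|\big)^2\,\|\zeta_t-\zeta_t'\|\Big]\\
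&\lesssim n\eps^2\sum_{t=1}^m\big(\E\|\zeta_t-\zeta_t'\|^2\big)^{1/2}
\lesssim n\eps^2\sqrt{mK/n}=\rho_n\sqrt K .
\end{align*}
Thus $K\lesssim\rho_n^2$, and Pinsker's inequality gives $d_{\mathrm{TV}}(q^\star,\gamma)\le\sqrt{K/2}\lesssim\rho_n$. The $x$-part of each of the $m$ vectors $\zeta_t-\zeta_t'$ has mean $\mu^\star-\widehat x$. So \eqref{eq:couple} also gives $mn\|\mu^\star-\widehat x\|^2\lesssim\rho_n^2$, which proves (a).

Since $\mathcal T_z$ is Lipschitz, $\sqrt{mn}\,\{\mathcal T_z(\mu^\star)-\widehat z^*\}=O(\rho_n)$. Part (b) now follows from Theorem \ref{thm:mle}(b).
\end{proof}

\section{Proof of Proposition \ref{prop:clip}}\label{app:clip}

This section is not used in the proofs of the theorems. Let $m=1$, $d=2$ and $A_{jk}\sim\mathrm N(P_{jk},1)$, so that $\eta(\mu)=\mu$. Take $\mathcal I=[1/2,2]$, $\theta_{0j}=1$, $B_{12}=1/2$, and standard normal priors for $x$ and $\nu$. For $n$ divisible by $4$, take four groups of size $n/4$ with memberships $e_1$, $e_2$, $(3/4,1/4)\T$ and $(1/4,3/4)\T$, and let $i$ belong to the third. The nonzero eigenvalues of $P$ are $3n/4$ and $5n/32$, and all the assumptions hold. Here $J=e_1-e_2$, $BJ=J/2$ and $z_0\T J=1/2$. The leading eigenvector of $P$ is constant, so $g_0=\one$. By \eqref{eq:theta}, clipping changes $\widetilde\theta_j$ only by $O(\eps^2)$.

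Let $\chi_j=(EW\Omega_0)_{j2}$ for $j\in\mathcal N_1$, and $\chi_j=(EW\Omega_0)_{j1}$ for $j\in\mathcal N_2$. By \eqref{eq:Wexp}, up to $O(\eps^2)$ this is the entry of the unclipped $\bar z_j$ whose true value is zero. By symmetry, every $\chi_j$ has law $\mathrm N(0,\sigma^2/n)$ for one constant $\sigma>0$. Write $\chi^-=\max(-\chi,0)$. Clipping changes $\widetilde y_j$ by $h_j+O(\eps^2)$, where
\[
h_j=-\tfrac12\chi_j^-J\ \text{ on }\mathcal N_1,\qquad h_j=\tfrac12\chi_j^-J\ \text{ on }\mathcal N_2,\qquad h_j=0\ \text{ otherwise}.
\]
It therefore changes the score $\nabla\ell_1(z_0)=\sum_j(A_{ij}-z_0\T\widetilde y_j)\widetilde y_j$ by
\[
\sum_jE_{ij}h_j+\frac14Be_1\sum_{j\in\mathcal N_1}\chi_j^--\frac14Be_2\sum_{j\in\mathcal N_2}\chi_j^-+O(n\eps^2).
\]
Deleting the term in $E_{ji}$ from $\chi_j$ changes $h_j$ by $O(\eps^2)$ and makes the $h_j$ independent of row $i$. By \eqref{eq:bern}, the first sum is then $O(n\eps^2)$.

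Each of the other two sums has mean $\sigma\sqrt n/(4\sqrt{2\pi})$. Each is a Lipschitz function of at most $n^2$ independent standard normals, with partial derivatives $O(1/n)$. Its variance is thus $O(1)$, by the Gaussian Poincar\'e inequality $\operatorname{var}F\le\E\|\nabla F\|^2$. So clipping changes the score by $\sqrt n\,\{\tau J+o_p(1)\}$, where $\tau=\sigma/(32\sqrt{2\pi})$.

The matrix $G_1=BW\T WB/n$ and the scalar $V>0$ do not depend on $n$, and $G_1J=\frac5{64}J$. Hence $J\T\Pi_1J=\frac{64}5J\T\Delta_1J=\frac{64}5V$. Since \eqref{eq:mleexp} and Theorem \ref{thm:main}(a) hold for both versions, the clipped version satisfies
\[
\sqrt n\,V^{1/2}\{\mathcal T_z(\mu^\star)-z_0^*\}\to\mathrm N\big(\tfrac{64}5\tau V^{1/2},1\big)\quad\text{in distribution}.
\]
The limiting mean is positive. \qed

\end{document}
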